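# MAX-FLOW MIN-CUT THEOREMS IN AN ANISOTROPIC NETWORK WITH DISCONTINUOUS AND UNBOUNDED CAPACITIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

On a finite network the max-flow min-cut theorem holds for every choice of capacities. On a Euclidean domain it is known for bounded continuous capacities, and its usual formulation can fail if either assumption is removed. In this paper we remove continuity and replace boundedness by a mild local condition. The min-cut problems are left unchanged, and flows are defined at every point instead of almost everywhere.

We first recall the discrete situation. A flow respects the capacity of *every* arc, and its net flux across *every* cut separating the terminals is the same number, called its value. Hence no value exceeds a cut capacity. Ford and Fulkerson [11] proved that some flow reaches the least cut capacity.

For the continuous version, let $\Omega\subset R^n$ be a bounded Lipschitz domain and let $A,B$ be disjoint parts of $\partial\Omega$. The capacity at $x\in\Omega$ is a compact convex set $\Gamma(x)$ containing $0$. We write
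$$\beta(\xi,x)=\max_{w\in\Gamma(x)}\xi\cdot w,\qquad c(x)=\max_{w\in\Gamma(x)}|w| .$$
A cut is a set $S\subset\Omega$ of finite perimeter whose characteristic function has trace $1$ on $A$ and $0$ on $B$. If $\nu_S$ is its inner normal, then the capacity of $S$ and the flux of a vector field $\sigma$ across $S$ are
$$\int_{\Omega\cap\partial^*S}\beta(\nu_S(x),x)\,dH_{n-1}\quad\text{and}\quad\int_{\Omega\cap\partial^*S}\sigma\cdot\nu_S\,dH_{n-1}.\tag{1.1}$$

Such problems were introduced by Iri [12] and Strang [20]. Nozawa [16; Theorems 4.9 and 5.6] proved two max-flow min-cut theorems for bounded continuous $\Gamma$. The first, of Strang's type, has distributed sources. The second, of Iri's type, has discrete time and storage on the boundary. His flows are elements of $L^\infty$ with $\sigma(x)\in\Gamma(x)$ almost everywhere, and their flux is defined by a generalized Green's formula rather than by (1.1). He later found duality gaps for discontinuous and for unbounded capacities [17]; a classification by asymptotic duality, obtained with Kortanek, is reported in [18].

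A simple gap occurs in the unit cube, with $A$ and $B$ the faces $x_1=1$ and $x_1=0$. Let $\Gamma(x)$ be the ball about $0$ of radius $1/2$ on the plane $x_1=1/2$, and of radius $1$ elsewhere. The least cut capacity is $1/2$. A constraint imposed almost everywhere does not see the plane, and it allows a flow of value $1$.

One known way to treat discontinuous integrands is to replace the surface integral by a relaxed functional, as in Amar and Bellettini [3]. This changes the min-cut problem. The later continuous theorems of Cerf and Théret [7] and Backus [6] concern regular capacities. Lovász [15] treats measurable capacities on pairs of points, where no surface integrals occur.

Our aim is to prove the theorems with both integrals in (1.1) taken literally. A flow will be a Borel field with $\sigma(x)\in\Gamma(x)$ at every point, which obeys the conservation law across every cut of finite capacity. If a cut has finite capacity in only one of its two directions, the law is required as an inequality; this case does not arise when $\Gamma$ is bounded or symmetric. The cut-respecting flows of [1] on infinite graphs follow a similar principle.

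We assume that $\Gamma$ is Borel measurable and that the set
$$\Big\{x\in\Omega;\ \limsup_{r\downarrow0}\ r^{-n}\int_{B(x,r)}c\,dy=\infty\Big\}$$
is $\sigma$-finite for $H_{n-1}$. Every locally bounded Borel capacity qualifies, and $c$ need not be integrable. Under these assumptions we prove both max-flow min-cut theorems, with an optimal flow whenever the value is finite. Sources and storage bounds need only be integrable. In the dynamic theorem we also drop the summability in time assumed in [16], and ask only that the total storage capacity have lower limit $0$.

For bounded Borel $\Gamma$ we then return to flows constrained almost everywhere. Their maximal value is the min-cut value of an explicit capacity $\Gamma^*$, which equals $\Gamma$ almost everywhere. For the problem of Strang's type we give a necessary and sufficient condition for the absence of a gap for all data. Since $\Gamma^*=\Gamma$ for continuous $\Gamma$, the two max-flow min-cut equalities of [16] are special cases. We also show that every bounded field with integrable divergence has a single Borel representative for which the pairing of Anzellotti [5] and Kohn and Temam [14] is the ordinary product $\sigma\cdot\nabla u$, for all bounded $u\in BV(\Omega)$. We have not found this in the literature.

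As in [16] and [20], we combine a minimax argument with the coarea formula. Here that argument yields only a separate field for each measure on $\Omega$, and the main task is to merge uncountably many such fields into one Borel field. We use two known ideas for this. One is the tangent field of a null set, due to Alberti, Csörnyei and Preiss [2]. The other is Šilhavý's formula [19] for normal traces by averages over half-balls, which we extend to our unbounded fields.

The tools are collected in §2, and the merging is carried out in §3. The two main theorems are proved in §4 and §5. Flows constrained almost everywhere are treated in §6.

## 2. Capacities, functions of bounded variation and null sets

Let $n\ge2$. We denote Lebesgue measure by $m_n$ and the volume of the unit ball of $R^{n-1}$ by $\omega_{n-1}$. For functions of bounded variation we refer to [4]. We put $BV^\infty=BV(\Omega)\cap L^\infty(\Omega)$. For $u\in BV^\infty$, let $\gamma u$ be its trace on $\partial\Omega$, and let $\nu_u$ be a Borel density of $\nabla u$ with respect to $|\nabla u|$. Relations on $\partial\Omega$ are understood $H_{n-1}$-a.e.

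A *hypersurface* is an embedded $C^1$ hypersurface $M\subset\Omega$ of finite measure with a continuous unit normal $\nu_M$. If $\chi_S\in BV(\Omega)$, then $|\nabla\chi_S|$ is the restriction of $H_{n-1}$ to $\Omega\cap\partial^*S$. Up to an $H_{n-1}$-null set, this set is covered by countably many hypersurfaces $M$, and $\nu_S:=\nu_{\chi_S}=\pm\nu_M$ a.e. on $M\cap\partial^*S$ ([4; Theorem 3.59]).

With $\beta$ and $c$ as in §1, we assume throughout:

(2.1) $\Gamma(x)$ is a compact convex set containing $0$ for each $x\in\Omega$, and $\beta(\xi,\cdot)$ is a Borel function for each $\xi\in R^n$.

(2.2) The set $Z=\{x\in\Omega;\ \limsup_{r\downarrow0}r^{-n}\int_{B(x,r)}c\,dy=\infty\}$ is $\sigma$-finite for $H_{n-1}$.

By (2.1), $\beta$ is jointly Borel, and $c$ and $Z$ are Borel. Condition (2.2) holds if $c$ is locally bounded outside a relatively closed set of $\sigma$-finite measure. It also holds if $c$ is dominated by a function in $BV_{\rm loc}(\Omega)$, by [4; Theorem 3.78].

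A *selection* of $\Gamma$ is a Borel map $\sigma:\Omega\to R^n$ with $\sigma(x)\in\Gamma(x)$ for every $x$. For $u\in BV^\infty$ we set
$$\psi(u)=\int_\Omega\beta(\nu_u(x),x)\,d|\nabla u|\in[0,\infty].$$
This functional is sublinear. If $\psi(u)<\infty$ and $\sigma$ is a selection, then
$$\int\sigma\cdot d\nabla u:=\int_\Omega\sigma\cdot\nu_u\,d|\nabla u|$$
is well defined in $[-\infty,\psi(u)]$. For $u=\chi_S$ these are the integrals (1.1).

For any bounded real function $u$, put $u_r=\chi_{\{u>r\}}$ if $r>0$ and $u_r=-\chi_{\{u\le r\}}$ if $r<0$. Then $u=\int_Ru_r\,dr$.

**Lemma 2.1.** *Let $u\in BV^\infty$. For a.e. $r$ we have $u_r\in BV^\infty$ and $\gamma u_r=(\gamma u)_r$. Moreover $\psi(u)=\int_R\psi(u_r)\,dr$. If this is finite, then for every selection $\sigma$*
$$\int\sigma\cdot d\nabla u=\int_Rdr\int\sigma\cdot d\nabla u_r .$$

Proof. The assertion on traces is [16; Lemma 4.5]. By [4; Theorem 3.40], $\nabla u=\int\nabla u_r\,dr$ and $|\nabla u|=\int|\nabla u_r|\,dr$ as measures. Hence
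$$\int_Rdr\int_\Omega(1-\nu_u\cdot\nu_{u_r})\,d|\nabla u_r|=0,$$
so $\nu_{u_r}=\nu_u$ holds $|\nabla u_r|$-a.e. for a.e. $r$. Now integrate the nonnegative Borel functions $\beta(\nu_u,\cdot)$ and $\beta(\nu_u,\cdot)-\sigma\cdot\nu_u$ against $|\nabla u|=\int|\nabla u_r|\,dr$. ∎

**Lemma 2.2.** *For every Borel map $\theta:\Omega\to R^n$ there is a selection $w$ with $\theta(x)\cdot w(x)=\beta(\theta(x),x)$ for all $x$.*

Proof. By (2.1), $\Gamma$ is Borel for the Hausdorff metric. Hence the point $w_k(x)$ of $\Gamma(x)$ nearest to $k\theta(x)$ is a Borel function of $x$. It maximizes $\theta(x)\cdot w-|w|^2/(2k)$ on $\Gamma(x)$. As $k\to\infty$ it therefore converges to the maximizer of $\theta(x)\cdot w$ of least norm. ∎

The next proposition says that a null set prescribes the normals of all hypersurfaces running through it. For $n=2$ it is the tangent field theorem of [2]. The proof is the argument of [2] applied in parallel planes, and we claim no novelty for it.

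**Proposition 2.3.** *Let $N\subset\Omega$ be a Borel set with $m_n(N)=0$. There is a Borel field $e$ of unit vectors on $\Omega$ such that, for every hypersurface $M$, $e=\pm\nu_M$ holds $H_{n-1}$-a.e. on $M\cap N$.*

Proof. Let $a,b\in R^n$ be linearly independent. We first construct a Borel set $P_{ab}$ such that, for every $M$ and a.e. $x\in M\cap N$,
$$(a\cdot\nu_M)(b\cdot\nu_M)\ge0\ \text{ if }x\in P_{ab},\qquad(a\cdot\nu_M)(b\cdot\nu_M)\le0\ \text{ if }x\notin P_{ab}.\tag{2.3}$$
Take affine coordinates $(x_1,x_2,x'')$ in which $N\subset[0,1)^n$ and the first two axes have the directions $a$ and $b$. Near a point where the product in (2.3) is nonzero, $M$ is a graph $x_2=h(x_1,x'')$ over a box. If the product is negative, we may assume $\partial_1h>0$, and we call the graph *rising*. If it is positive, we may assume $-\ell\le\partial_1h\le-1/\ell$ for some $\ell\ge1$, and we call the graph *falling*. We measure subsets of a graph by the Lebesgue measure of their projections to the variables $(x_1,x'')$.

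Let $D\subset[0,1)^n$ be a finite union of half-open dyadic cubes, all of side $\delta$. Each section $x''=\text{const}$ consists of some number $k$ of squares. Index them by $\mathbb Z^2$, ordered coordinatewise. Remove chains with more than $\sqrt k$ elements as long as possible; at most $\sqrt k$ chains are removed. Doing this once for each layer of cubes, we split $D$ into the union $D'$ of the removed cubes and the remainder $D''$.

In one section, the squares met by a rising graph form a chain. So the graph meets $D''$ over a set of values of $x_1$ of measure at most $\delta\sqrt k$. If a falling graph meets two squares of one chain, these squares share a row or a column. So it meets each chain over a set of values of $x_1$ of diameter at most $\ell\delta$, and it meets $D'$ over a set of measure at most $\ell\delta\sqrt k$. The section has area $\delta^2k$. Integrating in $x''$ and using Schwarz's inequality, we find that a rising graph meets $D''$ in measure at most $m_n(D)^{1/2}$, and a falling graph meets $D'$ in measure at most $\ell\,m_n(D)^{1/2}$.

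Take a sequence of dyadic cubes in $[0,1)^n$ of finite total volume which covers each point of $N$ infinitely often. Group it into consecutive finite blocks, with unions $D_j$, so that $m_n(D_j)\le4^{-j}$ for $j\ge2$. Put $P_{ab}=\limsup_jD_j''$. Then $N\setminus P_{ab}\subset\limsup_jD_j'$. By the Borel–Cantelli lemma, $P_{ab}$ is null on every rising graph and $N\setminus P_{ab}$ is null on every falling graph. This proves (2.3).

Let $\mathcal R$ be the Borel set of all $(x,\xi)$ with $x\in N$ and $|\xi|=1$ such that (2.3) holds, with $\xi$ in place of $\nu_M$, for all independent rational $a,b$. If $\xi'\ne\pm\xi$ are unit vectors, there are such $a,b$ with $a\cdot\xi$, $b\cdot\xi$, $a\cdot\xi'$ positive and $b\cdot\xi'$ negative. Hence the section of $\mathcal R$ over $x$ is empty or has the form $\{\pm\xi\}$. Keep the vector whose first nonzero coordinate is positive. By the Lusin–Souslin theorem [13; §15.A], this defines a Borel function $e$ on a Borel set, and we extend it by a constant unit vector. Since $(x,\nu_M(x))\in\mathcal R$ for a.e. $x\in M\cap N$, the proof is complete. ∎

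## 3. Generalized selections and a representation theorem

A *generalized selection* is a family $\tau=(\tau_\mu)$ indexed by the finite nonnegative Borel measures $\mu$ on $\Omega$. Each $\tau_\mu$ is a selection taken modulo $\mu$-null sets, and we require
$$\tau_\mu=\tau_{\mu'}\quad\mu\text{-a.e. whenever }\mu\ll\mu'.\tag{3.1}$$
Let $\mathcal K(\Gamma)$ be the set of these families. Every selection defines one. We give $\mathcal K(\Gamma)$ the weakest topology for which each map $\tau\mapsto\tau_\mu/(1+c)$ is continuous into $L^2(\mu;R^n)$ with its weak topology. For $u\in BV^\infty$ with $\psi(u)<\infty$, put
$$\langle\tau,u\rangle=\int\tau_{|\nabla u|}\cdot d\nabla u\in[-\infty,\infty).$$

**Lemma 3.1.** *The set $\mathcal K(\Gamma)$ is compact and convex. The quantity $\langle\tau,u\rangle$ is additive and positively homogeneous in $u$, and concave and upper semicontinuous in $\tau$. Its maximum over $\tau$ is $\psi(u)$.*

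Proof. For each $\mu$, the fields $\sigma/(1+c)$ with $\sigma$ a selection form a bounded closed convex subset of $L^2(\mu;R^n)$, which is weakly compact. Condition (3.1) is closed, since it can be tested against bounded functions supported where $d\mu/d\mu'$ is bounded. Tychonoff's theorem gives compactness.

By (3.1), $\langle\tau,u\rangle=\int\tau_\mu\cdot(d\nabla u/d\mu)\,d\mu$ for every $\mu\gg|\nabla u|$, which gives additivity. Furthermore
$$\psi(u)-\langle\tau,u\rangle=\sup_k\int_{\{c\le k\}}\big(\beta(\nu_u,\cdot)-\tau_{|\nabla u|}\cdot\nu_u\big)\,d|\nabla u|$$
is a supremum of continuous affine functions of $\tau$. The last assertion follows from Lemma 2.2 with $\theta=\nu_u$. ∎

We need the minimax principle of Fan [10] in a form which allows the value $-\infty$.

**Lemma 3.2.** *Let $X$ be a nonempty compact convex set. Let $\mathcal G$ be a family of upper semicontinuous concave functions $X\to[-\infty,\infty)$, closed under linear combinations with positive coefficients. If $\max_XG\ge0$ for each $G\in\mathcal G$, then there is $z\in X$ with $G(z)\ge0$ for all $G\in\mathcal G$.*

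Proof. By compactness it suffices to treat finitely many functions $G_1,\dots,G_k$. Let $Y$ be the set of $y\in R^k$ for which some $z\in X$ satisfies $y_i\le G_i(z)$ for all $i$. It is closed, convex and bounded above. It is nonempty because $\sum G_i\ge0$ at some point.

Suppose $0\notin Y$. Then $\sup_Ya\cdot y<0$ for some $a\in R^k$. All $a_i$ are nonnegative, since $Y$ is stable under decreasing coordinates. Since $Y$ is bounded above, we may increase the $a_i$ slightly and assume that they are positive. Choose $z$ with $\sum a_iG_i(z)\ge0$. Then all $G_i(z)$ are finite and $(G_i(z))_i\in Y$, a contradiction. ∎

For the rest of this section, let $\tau\in\mathcal K(\Gamma)$ and $g\in L^1(\Omega)$ satisfy

(3.2) $\langle\tau,u\rangle=\int_\Omega gu\,dx$ for every $u\in BV^\infty$ with compact support in $\Omega$ and $\int c\,d|\nabla u|<\infty$.

Fix a selection $\sigma_0$ representing $\tau_{m_n}$. For $x\in\Omega\setminus Z$, a unit vector $\xi$ and small $r$, put
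$$q_r(x,\xi)=\frac n{\omega_{n-1}r^n}\int_{B(x,r)\cap\{(y-x)\cdot\xi>0\}}\sigma_0(y)\cdot\frac{y-x}{|y-x|}\,dy,\qquad q(x,\xi)=\limsup_{j\to\infty}q_{1/j}(x,\xi).$$
The function $q$ is finite and Borel. At each Lebesgue point $x\notin Z$ of $\sigma_0$ we have $q(x,\xi)=\sigma_0(x)\cdot\xi$.

**Lemma 3.3.** *Let $M$ be a hypersurface, let $\mu$ be the restriction of $H_{n-1}$ to $M$, and let $\nu=\nu_M$ or $\nu=-\nu_M$. Then $\tau_\mu(x)\cdot\nu(x)=q(x,\nu(x))$ for $\mu$-a.e. $x\notin Z$.*

Proof. Up to a null set, $M\setminus Z$ is a countable union of compact sets $K$ with the following two properties. First, in suitable orthonormal coordinates $y=(y',y_n)$, the set $K$ lies in the graph of some $h\in C^1(R^{n-1})$ with $|\nabla h|\le1$, and $\nu$ is the upward normal of this graph on $K$. Second, for some integer $k$,
$$c(x)\le k,\qquad B(x,1/k)\subset\Omega,\qquad\int_{B(x,r)}c\,dy\le kr^n\qquad(x\in K,\ r\le1/k).\tag{3.3}$$
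Fix such a set $K$, and let $K'$ be its projection to $R^{n-1}$. Balls in $R^{n-1}$ are written $B'$, and $C$ denotes constants depending only on $n$.

We use a test function which jumps only on $K$. Put
$$d(y')=\operatorname{dist}(y',K'),\qquad z=y_n-h(y'),\qquad u=\int_0^1\chi_{\{z>sd\}}\,ds .$$
Thus $u=\min(1,z^+/d)$ where $d>0$. Each Lipschitz graph $y_n=h+sd$ contains $K$ and has the normal $\nu$ a.e. on $K$. Hence $u\in BV_{\rm loc}(R^n)$, and $\nabla u=\nu H_{n-1}$ on $K$. Outside $K$ the function $u$ is locally Lipschitz. Its gradient there vanishes a.e. off $W=\{0<z<d\}$, and $|\nabla u|\le3/d$ on $W$.

Let $x\in K$ be such that $x'$ is a density point of $K'$, and put $\Pi=\{y;\ (y-x)\cdot\nu(x)>0\}$. We claim that, as $r\downarrow0$,
$$\int_{W\cap B(x,r)}\frac cd\,dy=o(r^{n-1}),\qquad\int_{B(x,r)}c\,|u-\chi_\Pi|\,dy=o(r^n).\tag{3.4}$$

Let $10r\le1/k$, $y\in W\cap B(x,r)$ and $p\in B'(y',d(y')/2)$. Then $p\in B'(x',2r)\setminus K'$ and $d(y')/2<d(p)<2d(y')$. In particular
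$$\frac1{d(y')}\le C\int_{B'(y',d(y')/2)}d(p)^{-n}\,dp .$$
Let $\eta\in K$ lie over a point of $K'$ nearest to $p$. Then $|y'-\eta'|<2d(p)$ and $|y_n-\eta_n|<4d(p)$, so $y\in B(\eta,5d(p))$. Fubini's theorem and (3.3) give
$$\int_{W\cap B(x,r)}\frac cd\,dy\le C\int_{B'(x',2r)\setminus K'}d(p)^{-n}\,k\,(5d(p))^n\,dp\le Ck\,m_{n-1}\big(B'(x',2r)\setminus K'\big).$$
This proves the first part of (3.4).

Next fix $\delta\in(0,1)$. For small $r$ we have $d\le\delta r$ on $B'(x',r)$, and there $h$ differs from its tangent plane at $x'$ by at most $\delta r$. So each $y\in B(x,r)$ with $u(y)\ne\chi_\Pi(y)$ satisfies $|z|\le\delta r$. It therefore lies within $3\delta r$ of a point of $K$ over $B'(x',2r)$. Take a maximal $\delta r$-separated subset of $K'\cap B'(x',2r)$. It has at most $C\delta^{1-n}$ points, and the balls of radius $5\delta r$ about the corresponding points of $K$ cover all such $y$. By (3.3), the second integral in (3.4) is at most $Ck\delta r^n$. Since $\delta$ is arbitrary, (3.4) follows.

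Let $\varphi_r(y)=(1-|y-x|/r)^+$. By (3.3) and (3.4), we may apply (3.2) to $\varphi_ru$. In view of (3.1) this gives
$$\int_K\varphi_r\,\tau_\mu\cdot\nu\,dH_{n-1}+\int_W\varphi_r\,\sigma_0\cdot\nabla u\,dy+\int u\,\sigma_0\cdot\nabla\varphi_r\,dy=\int g\varphi_ru\,dy .$$
Divide by $\omega_{n-1}r^{n-1}/n$, which is the integral of $\varphi_r$ over a hyperplane through $x$. For a.e. $x\in K$ the first term tends to $\tau_\mu(x)\cdot\nu(x)$, by Lebesgue's differentiation theorem on $M$. By (3.4), the second term tends to $0$ and the third equals $-q_r(x,\nu(x))+o(1)$. The right side tends to $0$ for $H_{n-1}$-a.e. $x$, because $g\in L^1$ ([9; §2.4.3]). The lemma follows. ∎

**Theorem 3.4.** *Assume (2.1), (2.2) and (3.2). There is a selection $\sigma$ of $\Gamma$ such that $\sigma=\tau_{m_n}$ a.e. on $\Omega$ and, for every $S$ with $\chi_S\in BV(\Omega)$,*
$$\sigma\cdot\nu_S=\tau_{|\nabla\chi_S|}\cdot\nu_S\qquad H_{n-1}\text{-a.e. on }\Omega\cap\partial^*S.\tag{3.5}$$

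Proof. By (2.2), $m_n(Z)=0$, and there is a finite measure $\mu_0$ equivalent to the restriction of $H_{n-1}$ to $Z$. The field $\sigma_0$ is integrable near each point of $\Omega\setminus Z$. Hence there is a Borel set $N\supset Z$ with $m_n(N)=0$ outside which every point is a Lebesgue point of $\sigma_0$. Let $e$ be given by Proposition 2.3 for $N$. By Lemma 2.2, choose selections $w^\pm$ with $\pm e\cdot w^\pm=\beta(\pm e,\cdot)$.

On $\Omega\setminus N$ put $\sigma=\sigma_0$. On $Z$ let $\sigma$ agree with a selection representing $\tau_{\mu_0}$. On $N\setminus Z$ write $\bar q(x)=q(x,e(x))$ and put
$$\sigma=\frac{|\bar q|}{\beta(\pm e,\cdot)}\,w^\pm\quad\text{where }0<\pm\bar q\le\beta(\pm e,\cdot),\qquad\sigma=0\quad\text{elsewhere}.$$
Since $\Gamma(x)$ is convex and contains $0$, $\sigma$ is a selection.

Let $M$ and $\mu$ be as in Lemma 3.3. We show that $\sigma\cdot\nu_M=\tau_\mu\cdot\nu_M$ holds $\mu$-a.e. On $M\cap Z$ this follows from (3.1). On $M\setminus N$ it follows from Lemma 3.3, because $q(x,\xi)=\sigma_0(x)\cdot\xi$ there. At a.e. point of $(M\cap N)\setminus Z$ we have $e=\pm\nu_M$, so Lemma 3.3 gives
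$$\bar q=\tau_\mu\cdot e\in[-\beta(-e,\cdot),\ \beta(e,\cdot)].$$
Hence $\sigma\cdot e=\bar q=\tau_\mu\cdot e$ at these points. Finally, cover $\Omega\cap\partial^*S$ by countably many hypersurfaces and use (3.1) to obtain (3.5). ∎

REMARK 3.5. Condition (2.2) enters the existence proofs below only through Theorem 3.4. We do not know whether those existence results hold without it. Under the continuum hypothesis one can patch the fields $\tau_\mu$ along a well-ordering of the hypersurfaces, in the manner of De Pauw [8]. That procedure does not provide a Borel field, so Lemma 2.1 would not be available for it.

## 4. The max-flow min-cut theorem of Strang's type

Let $\Lambda\subset\partial\Omega$ be a Borel set, $F\in L^1(\Omega)$ and $f\in L^1(\Lambda)$. Let $\alpha,\alpha'\in L^1(\partial\Omega)$ be nonnegative. The set $I=\{\kappa\in L^1(\partial\Omega);\ -\alpha\le\kappa\le\alpha'\}$ is convex and weakly compact. For $u\in BV^\infty$ and $\varphi\in L^\infty(\partial\Omega)$, put
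$$L(u)=\int_\Omega Fu\,dx+\int_\Lambda f\gamma u\,dH_{n-1},$$
$$\zeta(\varphi)=\max_{\kappa\in I}\int_{\partial\Omega}-\kappa\varphi\,dH_{n-1}=\int_{\partial\Omega}(\alpha\varphi^++\alpha'\varphi^-)\,dH_{n-1}.$$
In this section a *cut* is a function $u=\pm\chi_S\in BV(\Omega)$ with $\gamma u=0$ on $\partial\Omega\setminus\Lambda$. The min-cut problem is:

(MΓ₁) Minimize $(\psi(u)+\zeta(\gamma u))/L(u)$ over the cuts $u$ with $L(u)>0$.

Its value is denoted by $M\Gamma_1$, with $\inf\emptyset=\infty$. This is the problem of [16; §4], apart from a positive constant which multiplies both objectives there.

A selection $\sigma$ is a *flow of strength* $\lambda\in[0,\infty)$ if there is $\kappa\in I$ such that
$$\int\sigma\cdot d\nabla u\ \ge\ \lambda L(u)+\int_{\partial\Omega}\kappa\gamma u\,dH_{n-1}\tag{4.1}$$
for every cut $u$ with $\psi(u)<\infty$. Since $-u$ is also a cut, (4.1) is an equality whenever $\psi(-u)$ is finite as well. This is always so when $\Gamma$ is bounded or symmetric. The equality says that the flux across the cut balances the sources on one side of it. The max-flow problem is:

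(MP₁) Maximize $\lambda$ subject to the existence of a flow of strength $\lambda$.

Its value is denoted by $MP_1$. Let $U$ be the convex cone of all $u\in BV^\infty$ with $\psi(u)<\infty$ and $\gamma u=0$ on $\partial\Omega\setminus\Lambda$.

**Lemma 4.1.** *A flow of strength $\lambda$ satisfies (4.1) for all $u\in U$. In particular, $\operatorname{div}\sigma=-\lambda F$ in every open set on which $c$ is locally integrable.*

Proof. If $u\in U$, then $u_r$ is a cut with $\psi(u_r)<\infty$ for a.e. $r$. Integrate (4.1) in $r$ and use Lemma 2.1. For the second assertion, apply the first to $\pm u$, where $u$ is smooth with compact support in the open set. ∎

**Theorem 4.2.** *Assume (2.1) and (2.2). A flow of strength $\lambda\in[0,\infty)$ exists if and only if $\lambda\le M\Gamma_1$. Thus $MP_1=M\Gamma_1$, and (MP₁) has an optimal solution if this value is finite.*

Proof. If a flow of strength $\lambda$ exists, then (4.1) gives
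$$\lambda L(u)\le\psi(u)+\zeta(\gamma u)\tag{4.2}$$
for every cut $u$. Hence $\lambda\le M\Gamma_1$.

Conversely, let $\lambda\le M\Gamma_1$. Then (4.2) holds for every cut, trivially so when $L(u)\le0$. For $u\in U$, Lemma 2.1 and Fubini's theorem show that $\psi(u)$, $\zeta(\gamma u)$ and $L(u)$ are the integrals in $r$ of $\psi(u_r)$, $\zeta(\gamma u_r)$ and $L(u_r)$. Thus (4.2) holds on $U$.

For $u\in U$ define, on $\mathcal K(\Gamma)\times I$,
$$G_u(\tau,\kappa)=\langle\tau,u\rangle-\int_{\partial\Omega}\kappa\gamma u\,dH_{n-1}-\lambda L(u).$$
By Lemma 3.1 and (4.2), these functions satisfy the hypotheses of Lemma 3.2. So there is $(\tau,\kappa)$ with $G_u(\tau,\kappa)\ge0$ for all $u\in U$.

If $u\in BV^\infty$ has compact support and $\int c\,d|\nabla u|<\infty$, then both $u$ and $-u$ belong to $U$. Hence (3.2) holds with $g=\lambda F$. Let $\sigma$ be the selection given by Theorem 3.4. By (3.5), $\int\sigma\cdot d\nabla u=\langle\tau,u\rangle$ for every cut $u$ with $\psi(u)<\infty$. Therefore $\sigma$ satisfies (4.1). ∎

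## 5. The max-flow min-cut theorem of Iri's type

Let $A,B$ be disjoint Borel subsets of $\partial\Omega$ and put $E=\partial\Omega\setminus(A\cup B)$. We assume $H_{n-1}(A)>0$; otherwise both problems of [16; §5] have the value $0$. Let $T=\{0,1,2,\dots\}$. For each $t\in T$, let $\Gamma_t$ satisfy (2.1) and (2.2), and let $\alpha_t,\alpha_t'\in L^1(\partial\Omega)$ be nonnegative and vanish on $A\cup B$. Define $\psi_t$, $I_t$ and $\zeta_t$ from these data as before. Our only assumption on the dependence on time is
$$\liminf_{t\to\infty}\varepsilon_t=0,\qquad\text{where }\ \varepsilon_t=\int_{\partial\Omega}(\alpha_t+\alpha'_t)\,dH_{n-1}.\tag{5.1}$$

A *dynamic cut* is a sequence $S=(S_t)_{t\in T}$ such that $\chi_{S_t}\in BV(\Omega)$, $\gamma\chi_{S_t}=1$ on $A$ and $\gamma\chi_{S_t}=0$ on $B$. For $k\le l\le\infty$, put
$$C_{k,l}(S)=\sum_{t=k}^l\psi_t(\chi_{S_t})+\sum_{t=k}^{l-1}\zeta_t(\gamma\chi_{S_t}-\gamma\chi_{S_{t+1}}),\qquad C^*_{k,l}=\inf_SC_{k,l}(S).$$
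The min-cut problem of [16; §5] is:

(MΓ₂) Minimize $C_{0,\infty}(S)$ over all dynamic cuts.

Let $U_t$ be the cone of all $u\in BV^\infty$ with $\psi_t(u)<\infty$ and $\gamma u=0$ on $B$. Put $\pi(u)=\operatorname{ess\,inf}_A\gamma u$. A *dynamic flow* consists of selections $\sigma_t$ of $\Gamma_t$, stored amounts $\Theta_t\in I_t$ and numbers $v_t\ge0$ such that, with $\Theta_{-1}=0$,
$$\int\sigma_t\cdot d\nabla u\ \ge\ v_t\,\pi(u)+\int_E(\Theta_t-\Theta_{t-1})\gamma u\,dH_{n-1}\tag{5.2}$$
for all $t$ and all $u\in U_t$ of the form $\pm\chi_S$. This expresses that a nonnegative outflow of total amount $v_t$ passes through $A$ at time $t$; see Lemma 6.2. Equality holds in (5.2) when $\gamma u$ is constant on $A$ and $\psi_t(-u)<\infty$. Since $\pi(u)=\int\pi(u_r)\,dr$, Lemma 2.1 extends (5.2) to all $u\in U_t$. The max-flow problem is:

(MP₂) Maximize $\sum_{t\in T}v_t$ over all dynamic flows.

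We denote the two values by $M\Gamma_2$ and $MP_2$.

**Lemma 5.1.** *Every dynamic flow and every dynamic cut $S$ satisfy $\sum_{t\ge k}v_t\le C_{k,\infty}(S)+\varepsilon_{k-1}$ for all $k\in T$, where $\varepsilon_{-1}=0$.*

Proof. We may assume that the right side is finite. Use $u=\chi_{S_t}$ in (5.2) and sum by parts over $k\le t\le l$. This gives
$$\sum_{t=k}^lv_t\le C_{k,l}(S)+\int_E\big(\Theta_{k-1}\gamma\chi_{S_k}-\Theta_l\gamma\chi_{S_l}\big)\,dH_{n-1}\le C_{k,\infty}(S)+\varepsilon_{k-1}+\varepsilon_l .$$
Let $l\to\infty$ along a sequence on which $\varepsilon_l\to0$. ∎

**Lemma 5.2.** $M\Gamma_2=\sup_{l\in T}C^*_{0,l}$.

Proof. The supremum is clearly at most $M\Gamma_2$, so we may assume that it is finite. Given $\delta>0$, choose $-1=l_0<l_1<\cdots$ with $\sum_i\varepsilon_{l_i}<\delta$. All terms of $C_{k,l}$ are nonnegative, so
$$\sum_{i=1}^jC^*_{l_{i-1}+1,\,l_i}\le C^*_{0,l_j}.$$
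On the block $l_{i-1}<t\le l_i$ choose sets $S_t$ which are optimal for that block up to $2^{-i}\delta$. Joining this block to the next costs at most $\varepsilon_{l_i}$. The resulting dynamic cut has capacity at most $\sup_lC^*_{0,l}+2\delta$. ∎

**Theorem 5.3.** *Assume (5.1), and assume (2.1) and (2.2) for each $\Gamma_t$. Then $MP_2=M\Gamma_2$, and (MP₂) has an optimal solution if this value is finite.*

Proof. Lemma 5.1 with $k=0$ gives $MP_2\le M\Gamma_2$.

Let $\mathcal D$ be the set of sequences $(\tau_t,\Theta_t,v_t)\in\mathcal K(\Gamma_t)\times I_t\times[0,\infty)$ which satisfy (5.2) for all $t$ and all $u\in U_t$, with $\langle\tau_t,u\rangle$ on the left side. Each such $\tau_t$ satisfies (3.2) with $g=0$. By Theorem 3.4, every element of $\mathcal D$ therefore yields a dynamic flow with the same $\Theta_t$ and $v_t$.

Fix $l\in T$ and a finite number $V$ with $0\le V\le C^*_{0,l}$. Let $X$ be the compact convex set of all $(\tau_t,\Theta_t,v_t)_{t\le l}$ with $\tau_t\in\mathcal K(\Gamma_t)$, $\Theta_t\in I_t$, $\Theta_l=0$, $v_t\ge0$ and $\sum v_t=V$. For $u^t\in U_t$ and real numbers $a_t\le\pi(u^t)$, consider on $X$ the function
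$$G=\sum_{t=0}^l\Big(\langle\tau_t,u^t\rangle-\int_E(\Theta_t-\Theta_{t-1})\gamma u^t\,dH_{n-1}-a_tv_t\Big).$$
These functions form a family closed under positive combinations. With $a=\min_ta_t$, Lemma 3.1 and summation by parts give
$$\max_XG=\sum_{t=0}^l\psi_t(u^t)+\sum_{t=0}^{l-1}\zeta_t(\gamma u^t-\gamma u^{t+1})-aV .$$
If $a\le0$, this is nonnegative. If $a>0$, then for a.e. $r\in(0,a)$ the sets $\{u^t>r\}$, $t\le l$, are the first terms of a dynamic cut. For bounded functions $\varphi$ and $\varphi'$ we have $(\varphi-\varphi')^\pm=\int_R(\varphi_r-\varphi'_r)^\pm\,dr$ pointwise. Together with Lemma 2.1, this shows that the two sums add up to at least $aC^*_{0,l}\ge aV$. Thus $\max_XG\ge0$ in both cases.

Lemma 3.2 gives a point of $X$ at which every $G$ is nonnegative. Taking all but one of the pairs $(u^t,a_t)$ equal to zero, we obtain (5.2) for each $t\le l$. Extending by zero for $t>l$, we get an element of $\mathcal D$ with $\sum v_t=V$. By Lemma 5.2, the supremum of $\sum v_t$ over $\mathcal D$ is at least $M\Gamma_2$. Hence $MP_2=M\Gamma_2$.

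Suppose finally that $M\Gamma_2<\infty$. Then $v_t\le M\Gamma_2$ on $\mathcal D$, so $\mathcal D$ is compact in the product topology by Lemma 3.1. Fix a dynamic cut of finite capacity. By Lemma 5.1 and (5.1), a subsequence of the partial sums of $\sum v_t$ converges uniformly on $\mathcal D$. Thus $\sum v_t$ is continuous on $\mathcal D$ and attains its supremum. ∎

REMARK 5.4. Condition (5.1) cannot be omitted. Let $\Omega$ be the unit cube, $A$ the face $x_1=1$ and $B=\emptyset$. Let each $\Gamma_t(x)$ be the closed unit ball, and let $\alpha_t=\alpha'_t=1$ on $E$. The cut $S_t=\Omega$ has capacity $0$. The flow with $\sigma_0=(1,0,\dots,0)$ and $\sigma_t=0$ for $t\ge1$ has value $1$.

## 6. Flows constrained almost everywhere

In this section $\Gamma$ and each $\Gamma_t$ satisfy (2.1) and are bounded on $\Omega$, and $F\in L^n(\Omega)$. Let $K_\Gamma$ be the set of $\sigma\in L^\infty(\Omega;R^n)$ with $\sigma(x)\in\Gamma(x)$ a.e.

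For a bounded field $\sigma$ with $\operatorname{div}\sigma\in L^1(\Omega)$ and for $u\in BV^\infty$, the pairing of [5] and [14] is the distribution
$$(\sigma\nabla u):\ \varphi\mapsto-\int_\Omega u\varphi\operatorname{div}\sigma\,dx-\int_\Omega u\,\sigma\cdot\nabla\varphi\,dx .$$
Let $H(\Omega)$ be the space of bounded fields with divergence in $L^n(\Omega)$. For $\sigma\in H(\Omega)$ the pairing is a finite measure, and there is an outer normal trace $\sigma\cdot\nu_\Omega\in L^\infty(\partial\Omega)$ such that ([16; Theorem 2.3])
$$(\sigma\nabla u)(\Omega)+\int_\Omega u\operatorname{div}\sigma\,dx=\int_{\partial\Omega}\sigma\cdot\nu_\Omega\,\gamma u\,dH_{n-1}.\tag{6.1}$$
The max-flow problems of [16] are the following.

(MΦ₁) Maximize $\lambda\ge0$ subject to $\operatorname{div}\sigma=-\lambda F$ and $\sigma\cdot\nu_\Omega=\lambda f+\kappa$ on $\Lambda$, for some $\sigma\in K_\Gamma$ and $\kappa\in I$.

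(MΨ₂) Maximize $\sum_t\int_A\sigma_t\cdot\nu_\Omega\,dH_{n-1}$ subject to $\sigma_t\in K_{\Gamma_t}$, $\operatorname{div}\sigma_t=0$, $\sigma_t\cdot\nu_\Omega\ge0$ on $A$ and $\chi_E\sum_{s\le t}\sigma_s\cdot\nu_\Omega\in I_t$ for all $t$.

We denote their values by $M\Phi_1$ and $M\Psi_2$.

Let $\beta_j(\xi,x)$ be the mean over $B(x,1/j)$ of $\beta(\xi,\cdot)$, extended by zero outside $\Omega$. Define
$$\Gamma^*(x)=\Big\{w;\ \xi\cdot w\le\limsup_{j\to\infty}\beta_j(\xi,x)\ \text{ for all }\xi\in R^n\Big\}.$$
The upper limit is sublinear in $\xi$, so it is the support function of $\Gamma^*(x)$. Thus $\Gamma^*$ is bounded and satisfies (2.1). By Lebesgue's theorem, $\Gamma^*=\Gamma$ a.e.

We call a bounded Borel field $\sigma$ with integrable divergence *precise* if $(\sigma\nabla u)$ is the measure $\sigma\cdot\nabla u$ for every $u\in BV^\infty$.

**Theorem 6.1.** *Let $\Gamma$ be bounded and satisfy (2.1). Every $\sigma\in K_\Gamma$ with $\operatorname{div}\sigma\in L^1(\Omega)$ agrees a.e. with a precise selection of $\Gamma^*$. In particular, every bounded field with integrable divergence has a precise representative.*

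Proof. Let $\sigma^j(x)$ be the mean of $\sigma$, extended by zero, over $B(x,1/j)$. These Lipschitz fields are selections of a constant capacity $\Gamma'$, a large closed ball. Let $\tau$ be a cluster point of $(\sigma^j)$ in $\mathcal K(\Gamma')$. Then $\tau_{m_n}=\sigma$.

For each $\xi$ and $k$, the inequality $\sigma^j\cdot\xi\le\sup_{i\ge k}\beta_i(\xi,\cdot)$ holds everywhere when $j\ge k$. It passes to $\tau_\mu$, $\mu$-a.e., for each $\mu$. Taking all $k$ and all rational $\xi$, we get $\tau\in\mathcal K(\Gamma^*)$.

If $u\in BV^\infty$ has compact support, then
$$\int\sigma^j\cdot d\nabla u=-\int u\operatorname{div}\sigma^j\,dx\to-\int u\operatorname{div}\sigma\,dx .$$
Since $\Gamma'$ is bounded, $\langle\cdot,u\rangle$ is continuous on $\mathcal K(\Gamma')$. So (3.2) holds with $g=-\operatorname{div}\sigma$.

Let $\bar\sigma$ be the selection of $\Gamma^*$ given by Theorem 3.4. Applying (3.2) to $\varphi\chi_S$ with $\varphi\in C_0^\infty(\Omega)$, and using (3.5), we obtain $(\sigma\nabla\chi_S)=\bar\sigma\cdot\nabla\chi_S$. For general $u\in BV^\infty$, integrate this identity over the levels, using $u=\int u_r\,dr$ and $\nabla u=\int\nabla u_r\,dr$. ∎

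**Lemma 6.2.** *A selection is a flow of strength $\lambda$ if and only if it is precise and satisfies the constraints of (MΦ₁) with this $\lambda$. Selections $\sigma_t$ belong to a dynamic flow if and only if they are precise and feasible for (MΨ₂), and then $v_t=\int_A\sigma_t\cdot\nu_\Omega\,dH_{n-1}$.*

Proof. Sufficiency follows in both cases from (6.1).

Let $\sigma$ be a flow of strength $\lambda$. Since $\Gamma$ is bounded, $U$ is a linear space, so Lemma 4.1 gives equality in (4.1) on $U$. Taking $\varphi u$ with $\varphi\in C_0^\infty(\Omega)$ and $u\in BV^\infty$, we see that $\operatorname{div}\sigma=-\lambda F$ and that $\sigma$ is precise. By Gagliardo's trace theorem and truncation, $\gamma$ maps $BV^\infty$ onto $L^\infty(\partial\Omega)$. Hence (6.1) gives the boundary condition.

In the same way, the fields $\sigma_t$ of a dynamic flow are precise and divergence free, and
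$$\int_{\partial\Omega}(\sigma_t\cdot\nu_\Omega-\Theta_t+\Theta_{t-1})\varphi\,dH_{n-1}\ge v_t\operatorname{ess\,inf}_A\varphi$$
for all bounded $\varphi$ vanishing on $B$. Functions $\varphi$ supported in $E$ give $\sigma_t\cdot\nu_\Omega=\Theta_t-\Theta_{t-1}$ on $E$. Nonnegative functions supported in $A$ give $\sigma_t\cdot\nu_\Omega\ge0$ on $A$. Finally, $\varphi=\pm\chi_A$ gives the formula for $v_t$. ∎

We now display the dependence of the values on the capacity. In the dynamic problem $\Gamma$ stands for $(\Gamma_t)$, and conditions on $\Gamma$ are meant for each $t$.

**Theorem 6.3.** *For bounded capacities satisfying (2.1), with $F\in L^n(\Omega)$ in the first problem and (5.1) in the second,*
$$M\Phi_1(\Gamma)=M\Gamma_1(\Gamma^*)\ge M\Gamma_1(\Gamma),\qquad M\Psi_2(\Gamma)=M\Gamma_2(\Gamma^*)\ge M\Gamma_2(\Gamma).$$
*Both inequalities are equalities if $\Gamma^*(x)\subset\Gamma(x)$ for $H_{n-1}$-a.e. $x\in\Omega$. This holds, in particular, if each $\beta(\xi,\cdot)$ is upper semicontinuous.*

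Proof. We have $K_{\Gamma^*}=K_\Gamma$. By Lemma 6.2, $M\Phi_1(\Gamma)$ is at least $MP_1(\Gamma)$ and at least $MP_1(\Gamma^*)$. By Theorem 6.1 and Lemma 6.2, it is at most $MP_1(\Gamma^*)$. Now apply Theorem 4.2 to $\Gamma$ and $\Gamma^*$. The dynamic case follows in the same way from Theorem 5.3. If $\Gamma^*\subset\Gamma$ outside an $H_{n-1}$-null set, then no cut has greater capacity for $\Gamma^*$ than for $\Gamma$, which gives the reverse inequalities. ∎

For continuous capacities, Theorem 6.3 gives the equalities $M\Phi_1=M\Gamma_1$ and $M\Psi_2=M\Gamma_2$ of [16]. We conclude by characterizing the bounded capacities for which the first of them always holds.

**Theorem 6.4.** *Let $\Gamma$ be bounded and satisfy (2.1). The following are equivalent.*

(1) *$M\Phi_1(\Gamma)=M\Gamma_1(\Gamma)$ for all $\Lambda$, all $F\in L^n(\Omega)$ and all bounded $f,\alpha,\alpha'$.*

(2) *$(\sigma\nabla\chi_S)\le\beta(\nu_S,\cdot)\,|\nabla\chi_S|$ as measures, for all $\sigma\in K_\Gamma\cap H(\Omega)$ and all $S$ with $\chi_S\in BV(\Omega)$.*

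Proof. Assume (2). Applying it to $S$ and to $\Omega\setminus S$, we get $(\sigma\nabla u)(\Omega)\le\psi(u)$ for every cut $u$. By (6.1), each $\lambda$ feasible for (MΦ₁) satisfies (4.2). Thus $M\Phi_1\le M\Gamma_1$, and Theorem 6.3 gives (1).

Assume (1) and fix $S$. Let $p$ be the supremum of $\int\rho\cdot d\nabla\chi_S$ over the precise selections $\rho$ of $\Gamma$ which belong to $H(\Omega)$. It is finite. Given $\sigma'\in K_\Gamma\cap H(\Omega)$, take $\Lambda=\partial\Omega$, $F=-\operatorname{div}\sigma'$, $f=\sigma'\cdot\nu_\Omega$ and $\alpha=\alpha'=0$. Then $M\Gamma_1=M\Phi_1\ge1$, so Theorem 4.2 gives a flow $\rho$ of strength $1$. By (6.1) and Lemma 6.2,
$$(\sigma'\nabla\chi_S)(\Omega)=L(\chi_S)=\int\rho\cdot d\nabla\chi_S\le p .$$

Now let $\sigma\in K_\Gamma\cap H(\Omega)$, let $\rho\in H(\Omega)$ be any precise selection of $\Gamma$, and let $\varphi\in C_0^\infty(\Omega)$ with $0\le\varphi\le1$. The last inequality, applied to $\sigma'=\varphi\sigma+(1-\varphi)\rho$, gives
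$$p\ \ge\ \int\varphi\,d(\sigma\nabla\chi_S)-\int\varphi\,\beta(\nu_S,\cdot)\,d|\nabla\chi_S|+\int\rho\cdot d\nabla\chi_S .$$
Taking the supremum over $\rho$, we obtain (2). ∎
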